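# Regression from Bags of Samples: The Minimax Exponent at Every Noise Level and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution regression, a label depends on a probability density that is observed only through a bag of samples. Póczos, Rinaldo, Singh and Wasserman (2013) proved polynomial rates, for noisy and for noiseless labels, when the densities are drawn from a measure of finite doubling dimension. They asked whether these rates are optimal. We determine the minimax exponent for every number of bags, bag size and noise level, in every doubling dimension at least one. The rate is the maximum of four terms. Three account for the cost of labels, of locating the query, and of learning the directions in which the densities vary. The fourth arises because the bags can reveal the $L^2$ geometry of the family while hiding its $L^1$ geometry. The same mechanism can hide a cryptographic key. Assuming that learning with errors is hard, we prove that every polynomial-time estimator loses a polynomial factor whenever the fourth term dominates. This holds even with noiseless labels.

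## 1 Introduction

In many prediction problems the covariate is a population, such as the cells of a patient or the voters of a district. The learner sees $m$ labeled bags, each containing $n$ samples from its own distribution, and must predict the label of a new bag.

Póczos et al. [13] gave a distribution-free analysis of this problem. In their model, the densities are Lipschitz on a $k$-dimensional domain and are drawn from an unknown measure of doubling dimension $d$ in $L^1$. The regression functional is $\beta$-Hölder in $L^1$. Estimating each density separately and then smoothing the labels, they obtained risk

$$
O\!\left(m^{-\frac{\beta}{2\beta+d}}+n^{-\frac{\beta}{(k+2)(\beta+d+1)}}\right).
$$

They also considered noiseless labels, and left matching lower bounds open [13, Section 6].

Separate estimation ignores the fact that all the densities belong to one low-dimensional family. Pooling similar bags should help, but the learner must first discover which bags are similar. Table 1 shows how much can be gained in one example, and that part of the gain is computationally out of reach.

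**Table 1.** Risk for $n=m$, $d=2$, $k=6$, $\beta=1$ and constant label noise, up to factors $m^{o(1)}$.

| Upper bound of [13] | Lower bound for polynomial time (Theorem 2) | Minimax risk (Theorem 1) |
|---|---|---|
| $m^{-1/32}$ | $m^{-3/13}$ | $m^{-13/54}$ |

We study two questions.

- **Q1:** *How does the minimax risk depend on the number of bags, the bag size and the label noise?*
- **Q2:** *Can an efficient estimator attain it?*

Our answer to **Q1** uses a hierarchy of covers of the unknown family. Locating a bag among the centers of a cover requires only a few linear statistics of its density. These statistics are unknown, but the unlabeled samples confine their values to a low-dimensional space. This yields a short list of possible assignments of bags to centers, and the labels select among them. For the lower bound, we construct families whose low-order moments agree although their $L^1$ geometries differ.

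For **Q2**, we let the hidden $L^1$ geometry depend on a secret key. Each density then carries an encryption of its label, and the bags can be simulated without the key.

The paper makes three contributions.

1. **The minimax exponent at every noise level.** Theorem 1 gives matching upper and lower bounds for all $m$, $n$ and noise levels $\sigma\in[0,1]$. For $d\ge1$, this settles the question of [13] at the level of exponents, in both the noisy and the noiseless case.

2. **The critical bag size.** We find the exponent of the bag size at which bags become as useful as the densities themselves. It depends on the noise level.

3. **A computational–statistical gap.** Theorem 2 gives a stronger lower bound for polynomial-time estimators under the learning with errors (LWE) assumption. The dimensions $k$ and $d$ stay fixed, and the estimator may be improper.

Section 2 defines the model, Section 3 states the results, and Section 4 discusses earlier work. Section 5 proves the theorems from seven lemmas, whose proofs are in Appendices A and B.

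**Notation.** Write $[N]=\{1,\dots,N\}$. Norms and inner products of functions refer to Lebesgue measure on $[0,1]^k$. An *array* is a finite family $g=(g_i)$ of functions in $L^2$, regarded as a matrix with rows $g_i$. Arrays have inner product $\langle g,g'\rangle=\sum_i\langle g_i,g_i'\rangle$, Frobenius norm $\|g\|_F$ and operator norm $\|g\|_{\rm op}$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $m$, $n$ and $\sigma$.

## 2 Problem Setup and Estimators

### 2.1 Distribution Regression Problem

Densities $p_1,\dots,p_{m+1}$ on $[0,1]^k$ are drawn independently from an unknown measure $\mathcal P$. Bag $i$ consists of $n$ independent samples from $p_i$. Given $p_i$, the label $Y_i$ is independent of everything else and has mean $f(p_i)$.

An estimator receives all $m+1$ bags and the first $m$ labels, and returns a number $\hat f$. Its risk is $\mathbb E|\hat f-f(p_{m+1})|$. We call the last bag the *query*.

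### 2.2 Estimator Classes

The minimax risk $\mathcal R(m,n,\sigma)$ is the infimum over randomized estimators of the largest risk permitted by Assumptions 1 and 2 below. An estimator may depend on the parameters in those assumptions. It is *polynomial-time* if it runs in time polynomial in $m$ and $n$. In particular, it reads polynomially many bits of its input.

## 3 Main Results

### 3.1 Assumptions on the Family and the Labels

Fix $k\in\mathbb N$, a real $d\ge1$, $\beta\in(0,1]$ and $c_D\ge1$.

**Assumption 1 (Doubling family).** Every density in the support of $\mathcal P$ is 1-Lipschitz. For every such density $p$ and all $0<R'\le R$, the $L^1$ balls satisfy
$$\mathcal P(B(p,R))\le c_D(R/R')^d\,\mathcal P(B(p,R')).$$

**Assumption 2 (Labels).** On the support, $|f|\le1$ and $|f(p)-f(p')|\le\|p-p'\|_1^\beta$. Moreover, $|Y_i-f(p_i)|\le\sigma$ almost surely, where $\sigma\in[0,1]$.

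This is the model of [13] on the unit cube, with normalized constants. By the usual volume argument, the part of the support within distance $R$ of one of its points has an $R'$-net of size $O((R/R')^d)$. Our lower bounds assume that $c_D$ exceeds a constant depending only on $d$ and $k$.

### 3.2 The Minimax Exponent

For $\varepsilon\in(0,1]$, define
$$
t=\max\{1,\sigma^2\varepsilon^{-2\beta}\},\qquad J=\frac{m\varepsilon^d}{t},\qquad \gamma=\frac{(k+2)(d+1)}{d}.
$$
About $t$ labels determine one value of $f$ to accuracy $\varepsilon^\beta$. Thus $J$ counts the values that the labels can determine in a ball of mass $\varepsilon^d$. Set
$$
\Phi_1=J,\qquad \Phi_2=n\varepsilon^2,\qquad \Phi_3=mn^2\varepsilon^{d+k+4},\qquad \Phi_4=nt\,\varepsilon^{k+2}J^{\gamma}.
$$
Each $\Phi_i(\varepsilon)/\varepsilon$ is continuous and nondecreasing, and $\Phi_i(1)\ge1$. Let $\varepsilon_*$ be the least $\varepsilon$ at which all four quantities are at least one.

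**Theorem 1 (Minimax exponent).** *For every $\delta>0$ there are $c,C>0$ such that, for all $m,n\ge1$ and $\sigma\in[0,1]$,*
$$c\,\varepsilon_*^{\beta+\delta}\le\mathcal R(m,n,\sigma)\le C\,\varepsilon_*^{\beta-\delta}.$$

We record two consequences.

**Explicit rates.** For $\sigma=1$,
$$
\varepsilon_*=\max\Big\{m^{-\frac1{d+2\beta}},\ n^{-\frac12},\ (mn^2)^{-\frac1{d+k+4}},\ (m^\gamma n)^{-\frac1{\gamma(d+2\beta)+k+2-2\beta}}\Big\}.
$$
For $\sigma=0$,
$$
\varepsilon_*=\max\Big\{m^{-\frac1d},\ n^{-\frac12},\ (mn^2)^{-\frac1{d+k+4}},\ \big(m^{-\frac1d}\big)^{\frac{d+1}{d+2}}\big(n^{-\frac1{k+2}}\big)^{\frac1{d+2}}\Big\}.
$$
With enough bags, the exponent of the risk in $n$ is $\beta/2$, whatever $k$ and $d$ are.

**Critical bag size.** The first term is the resolution available when the densities are observed exactly. For $\sigma=1$, it is the largest term precisely when $n\ge m^{\max\{2,\,k+2-2\beta\}/(d+2\beta)}$. For $\sigma=0$, the condition is $n\ge m^{(k+2)/d}$.

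### 3.3 A Barrier for Polynomial-Time Estimators

**Assumption 3 (LWE).** For every constant $C\ge2$ and every dimension $\kappa$, there are a prime $q\in[\kappa^C,2\kappa^C]$ and a distribution $\chi$ on $\mathbb Z\cap[-\kappa,\kappa]$ with the following property. Draw a secret $\mathsf s\sim\chi^\kappa$ and polynomially many pairs
$$(a,\ \langle a,\mathsf s\rangle+e \bmod q),$$
with independent uniform $a\in\mathbb Z_q^\kappa$ and $e\sim\chi$. Polynomial-size circuits distinguish these pairs from uniform ones with advantage $o(1)$ as $\kappa\to\infty$.

This is decisional LWE with polynomial modulus [14], in the short-secret form of [2], with the negligible tail of the error distribution removed.

Define $\varepsilon_\dagger$ in the same way as $\varepsilon_*$, with $\Phi_4$ replaced by
$$\Phi_4^\dagger=\Phi_4/J^{k+1}=nt\,\varepsilon^{k+2}J^{1+(k+2)/d}.$$
This function has the same monotonicity property.

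**Theorem 2 (Computational lower bound).** *Suppose Assumption 3 holds. Let $n=m^{\Theta(1)}$, and let $\sigma=\sigma(m)\in[0,1]$ be arbitrary. For every $\delta>0$, every polynomial-time estimator has worst-case risk at least $\varepsilon_\dagger^{\beta+\delta}$ for all large $m$.*

**A gap throughout the fourth regime.** Suppose that $\Phi_4(\varepsilon_*)=1$ and $J(\varepsilon_*)\ge m^{\Omega(1)}$. In other words, the fourth term determines the rate and exceeds the first polynomially. Then $\Phi_4^\dagger(\varepsilon_*)\le m^{-\Omega(1)}$. Since $\Phi_4^\dagger$ grows at most polynomially in $\varepsilon$, we get $\varepsilon_\dagger\ge m^{\Omega(1)}\varepsilon_*$. So no polynomial-time estimator attains the minimax exponent. We do not claim that $\varepsilon_\dagger^\beta$ is attainable in polynomial time.

## 4 Related Work and Discussion

**Distribution regression.** The closest work is [13], whose model we use. Oliva et al. [12] obtain faster estimators for a more structured class of functionals. Szabó et al. [16] and Bachoc et al. [3] analyze kernel ridge regression on Hilbert space embeddings, and give bag sizes sufficient for one-stage rates. Recent work treats additive functionals [10] and unlabeled bags [7]. These results use different structural assumptions and do not determine the minimax risk for $L^1$-Hölder functionals.

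**Testing and clustering.** Our selection rules follow the minimum-distance and tournament methods of Birgé [4] and Yatracos [18]; see also [6]. Lemma 2 is a form of randomized matrix sparsification [1]. The quantity $\Phi_3$ is analogous to the signal-to-noise ratio for clustering a high-dimensional Gaussian mixture [11]. Moment matching is a standard source of hardness for estimating $L^1$ norms [9] and for tolerant testing [5]. We use a multivariate version that hides a whole vector shared by many densities.

**Cryptographic hardness of learning.** Klivans and Sherstov [8] use lattice decryption functions as hard learning targets. Song, Zadik and Bruna [15] prove hardness for a periodic function of a hidden linear form. Our target is of the same kind. The additional task here is to make the hidden form determine the $L^1$ metric without allowing the samples to reveal it.

## 5 Proof of Main Results

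### 5.1 Estimator Construction and the Upper Bound in Theorem 1

Write $\varepsilon=\varepsilon_*$, which we may assume is small. Discard bags and samples until $m,n\le\lceil\varepsilon^{-C}\rceil$. For a large constant $C$, all four inequalities $\Phi_i\ge1$ remain true.

Fix an integer $L$, and put
$$\Lambda=\varepsilon^{-1/L},\qquad \rho_\ell=2\Lambda^{-\ell}\quad(0\le\ell\le L).$$
Constants may depend on $L$. We write $a\preccurlyeq b$ if $a\lesssim\Lambda^{C_0}b$, where $C_0$ does **not** depend on $L$. This absorbs powers of $\log(1/\varepsilon)$. Since $L$ is arbitrary, it suffices to prove $\mathcal R\preccurlyeq\varepsilon^\beta$.

Split each bag into $4L$ portions of size $\asymp n$. In concentration bounds we write $n$ for the size of a portion. “With high probability” means with failure probability at most $\varepsilon^C$, conditionally on the densities, for any prescribed constant $C$.

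Set $\lambda=J^{1+1/d}\varepsilon$, and choose three powers of two:

- $h_2$ is the largest one not exceeding $\varepsilon/(11\sqrt k)$.
- $h_0$ is the smallest one that is at least $\max\{h_2,(nm\varepsilon^{d+2})^{-1/k}\}$.
- $h_1$ is the minimum of $h_0$ and the smallest one that is at least $\lambda$.

The inequalities $\Phi_1,\Phi_2,\Phi_3\ge1$ give
$$
h_2\le h_1\le h_0\le1,\qquad h_0^{-k}\le nm\varepsilon^{d+2},\qquad h_0\lesssim\varepsilon(n\varepsilon^2)^{1/k}\le n\varepsilon^3. \tag{1}
$$
Let $\Pi_j$ average a function over the dyadic cubes of side $h_j$, and put $\Pi=\Pi_2-\Pi_0$. These are orthogonal projections. Each $\Pi_j$ is also a contraction in $L^1$.

#### 5.1.1 Construction Lemmas

Fix a set $B$ of bags and a scale $\rho=\rho_\ell$ with $\ell<L$. Define
$$s=\max\{|B|,m\rho^d\},\qquad \eta=\sqrt{\varepsilon\rho},\qquad \tau=s\eta^2.$$

The first lemma selects a description of the densities when that description may be valid only on an unknown subset of $B$.

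**Lemma 1 (Tournament).** *Let $\theta_i=\Pi_0p_i$ for all $i$, or $\theta_i=\Pi p_i$ for all $i$. Consider at most $e^K$ candidates, where $K\ge1$. Each candidate $c$ has a set $A_c\subseteq B$ and an array $V_c$ indexed by $A_c$. Each unordered pair has a test array $g_{cc'}$ indexed by $A_c\cap A_{c'}$, with $\|g_{cc'}\|_F\le1$.*

*Given $\Delta\ge C\sqrt{K/n}$, one portion of the bags suffices to select $\hat c$ with the following property. If a candidate $c^*$ satisfies $|\langle g_{c^*c},\theta-V_{c^*}\rangle|\le\Delta$ for all $c$, then with probability at least $1-2e^{-K}$,*
$$|A_{\hat c}|\ge|A_{c^*}|,\qquad |\langle g_{\hat cc^*},V_{\hat c}-V_{c^*}\rangle|\le4\Delta.$$

The second lemma gives a short description of an array whose rows are small in $L^1$. Given $r>0$ and $M\in\mathbb N$, a *spike* is either zero or a function $\pm(2r/M)h_1^{-k}1_Q$, where $Q$ is a dyadic cube of side $h_1$.

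**Lemma 2 (Sparsification).** *Let $e$ have at most $s$ rows, each constant on the cubes of side $h_1$, with $\|e_i\|_1\le2r$ and $\|e_i\|_\infty\le a$. There is an array $w$, each row a sum of $M$ spikes, such that*
$$\|e-w\|_{\rm op}^2\preccurlyeq(r^2h_1^{-k}+sra)/M.$$

**Lemma 3 (Gram matrix).** *Let $w$ be a known array, indexed by a subset of $B$, with rows in the range of $\Pi_2$. Put $Z_i=\Pi p_i-w_i$. Two unused portions give a symmetric matrix $\hat G$ such that, with high probability, for all $u$,*
$$\big|u^\top\hat Gu-\|Z^\top u\|_2^2\big|\le\tfrac12\|Z^\top u\|_2^2+\tau'\|u\|_2^2.$$
*Here $\tau'\preccurlyeq\tau$ is deterministic.*

Together these lemmas refine a cover by one level, without using labels.

**Lemma 4 (Refinement).** *There is an integer $D_0\lesssim\Lambda^d$ for which the following holds. Four unused portions determine a list $\mathcal L(B)$ of maps $B\to[D_0]$, with $\log|\mathcal L(B)|\preccurlyeq J$.*

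*Fix a density $c$ in the support and let $A=\{i\in B:\|p_i-c\|_1\le\rho\}$. With high probability, there are $\pi\in\mathcal L(B)$ and densities $c_1,\dots,c_{D_0}$ in the support, all within $\rho$ of $c$, such that*
$$\#\{i\in B:\|p_i-c_{\pi(i)}\|_1>\rho/\Lambda\}\le4|B\setminus A|+E,\qquad E\preccurlyeq s\varepsilon/\rho.$$

#### 5.1.2 Proof of the Upper Bound

Insert the query at a uniformly random position among the bags, and write $f_i=f(p_i)$.

**Step 1: A finite class of predictions.** At level zero, all bags form one part. To pass from level $\ell$ to level $\ell+1$, split each part $B$ by some map in $\mathcal L(B)$. Each level uses its own four portions. Level $\ell$ has at most $D_0^\ell\lesssim\rho_\ell^{-d}$ parts.

Assign each part a value in $\varepsilon^\beta\mathbb Z\cap[-2,2]$. This defines vectors $F^0,\dots,F^L\in\mathbb R^{m+1}$. Require that $\|F^{\ell+1}-F^\ell\|_\infty\le2\rho_\ell^\beta$, and let $\mathcal F$ be the set of all resulting vectors $F^L$. If $e^{K_\ell}$ is the number of possibilities for $F^\ell$, then
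$$
K_\ell\preccurlyeq J\rho_\ell^{-d},\qquad \|F^L-F^\ell\|_\infty\le\Delta_\ell:=2L\rho_\ell^\beta. \tag{2}
$$

**Step 2: Approximation error.** Give the root any center in the support. At each part, choose the map and centers supplied by Lemma 4. The parts at a given level depend only on earlier portions, so the lemma applies conditionally. With high probability it succeeds at all these parts.

Let $b_\ell$ count the bags farther than $\rho_\ell$ from their level-$\ell$ center. Then $b_0=0$. The numbers $s$ at one level sum to $O(m)$, so
$$b_{\ell+1}\le4b_\ell+E_\ell,\qquad E_\ell\preccurlyeq m\varepsilon/\rho_\ell.$$
It follows that $b_{\ell+1}\preccurlyeq m\varepsilon/\rho_\ell$.

Assign each part the value of $f$ at its center, rounded to the nearest grid point. This gives some $F^*\in\mathcal F$. If bag $i$ is within $\rho_\ell$ of its level-$\ell$ center, then $|F_i^*-f_i|\lesssim\rho_\ell^\beta$ by (2). Use the last such level for each bag. Since $\rho_\ell^{\beta-1}\varepsilon\le\varepsilon^\beta$,
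$$
\sum_i|F_i^*-f_i|\lesssim m\varepsilon^\beta+\sum_{\ell<L}\rho_\ell^\beta b_{\ell+1}\preccurlyeq m\varepsilon^\beta. \tag{3}
$$
On the failure event take $F^*=0$. Then (3) also holds in expectation.

**Step 3: Selection by labels.** Toss a fair coin for each bag, conditioned on tails for the query. Let $\mathcal H$ and $\mathcal T$ be the sets of heads and tails. Choose $\hat F\in\mathcal F$ minimizing
$$
\mathcal D(F)=\max_{F',F''\in\mathcal F}\Big|\sum_{i\in\mathcal H}\operatorname{sign}(F_i'-F_i'')(Y_i-F_i)\Big|,
$$
and output its query coordinate. The position of the query is independent of the sequence of bags. Hence the risk equals
$$\frac2{m+1}\,\mathbb E\sum_{i\in\mathcal T}|\hat F_i-f_i|,$$
where the coins are now unconditioned.

We have $\sum_{\mathcal H}|\hat F_i-F_i^*|\le\mathcal D(\hat F)+\mathcal D(F^*)\le2\mathcal D(F^*)$. The label errors are conditionally independent, centered and bounded by $\sigma$. The maximal form of Hoeffding's inequality and (3) give
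$$
\mathbb E\sum_{i\in\mathcal H}|\hat F_i-f_i|\preccurlyeq m\varepsilon^\beta+\sigma\sqrt{mJ\varepsilon^{-d}}=m\varepsilon^\beta+\frac{m\sigma}{\sqrt t}\le2m\varepsilon^\beta. \tag{4}
$$

**Step 4: Transfer to the remaining bags.** Since $(e^{1/2}+e^{-3/2})/2<1$, every fixed set $I$ satisfies
$$\Pr\{|I\cap\mathcal T|>3|I\cap\mathcal H|+y\}\le e^{-y/2}.$$
Apply this to the sets $\{i:|F_i^\ell-f_i|>2\Delta_\ell\}$, which do not depend on the coins. A union bound and (2) give
$$
\#\{i\in\mathcal T:|\hat F_i-f_i|>3\Delta_\ell\}\le3\,\#\{i\in\mathcal H:|\hat F_i-f_i|>\Delta_\ell\}+y_\ell,
$$
with $\mathbb Ey_\ell\lesssim K_\ell+1$.

All errors are at most $3\Delta_0$, and $\Delta_{\ell-1}\le\Lambda\Delta_\ell$. Multiply the last inequality by $3\Delta_{\ell-1}$, sum over $1\le\ell\le L$, and use (4). This yields
$$
\mathbb E\sum_{i\in\mathcal T}|\hat F_i-f_i|\preccurlyeq m\varepsilon^\beta+\sum_\ell J\rho_\ell^{\beta-d}\preccurlyeq m\varepsilon^\beta.
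$$
The last step uses $d\ge\beta$ and $J\le m\varepsilon^d$. ∎

### 5.2 Hard Families and the Lower Bounds

#### 5.2.1 Lower-Bound Tools

**A family of dimension $d$.** Put $d_0=\lceil d\rceil+1$ and $\vartheta=2^{-d_0/d}<1/2$. Fix nonzero, mean-zero Lipschitz functions $\chi_1,\dots,\chi_{d_0}$ with disjoint supports in the left half of the cube. For a word $\omega=(\omega_1,\omega_2,\dots)$ over $\{0,1\}^{d_0}$, set
$$S_\omega=\sum_{i\ge1}\vartheta^i\sum_{l=1}^{d_0}\omega_{i,l}\chi_l.$$
If two words first differ in position $i$, these functions are at $L^1$ distance $\asymp\vartheta^i$. The alphabet has size $\vartheta^{-d}$.

For $r\le\varepsilon$ and an integer $1\le H\le1/\varepsilon$, let $\Omega(r,H)$ contain the words with
$$\omega_i=0\quad\text{whenever}\quad \vartheta^i<r\ \text{ or }\ \varepsilon<\vartheta^i\le H\varepsilon.$$
A *region* is a class of words agreeing in all positions with $\vartheta^i>H\varepsilon$. There are $\asymp(H\varepsilon)^{-d}$ regions, each containing $\asymp(\varepsilon/r)^d$ words.

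Tile the right half of the cube by cubes $Q$ of side $h$, where $1/h$ is even. Fix a nonzero, mean-zero Lipschitz function $b$ on the unit cube that vanishes on the boundary and has $|b|\le1$. Let $b_Q$ be its copy on $Q$, with the same amplitude. We take $b$ and the $\chi_l$ piecewise polynomial.

**Labels.** Each hard measure is uniform on finitely many *atoms*, with $f=\pm c_f\varepsilon^\beta$ for a small constant $c_f\le1/4$. If $\sigma<\varepsilon^\beta$, take $Y=f(p)$. Otherwise take $Y\in\{\pm\sigma/2\}$ with mean $f(p)$.

Flipping the sign at one atom of mass $\mu$ changes the training law by $O(m\mu/t)$ in squared Hellinger distance, even if the atoms are revealed. Consequently, there is $c_2\in(0,1)$ with the following property.

> **(G)** Suppose the query's atom has mass at most $c_2t/m$. Suppose its sign is uniform and independent of the bags and of the other signs. Then no estimator guesses this sign with probability greater than $0.6$.

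**Lemma 5 (The first three obstructions).** *There is $c_1>0$ such that $\mathcal R\gtrsim\varepsilon^\beta$ whenever $\varepsilon\le c_1$ and $\min\{\Phi_1,\Phi_2,\Phi_3\}\le c_1$.*

The fourth obstruction uses rare large values to mask the moments of a small signal.

**Lemma 6 (Moment matching).** *For every $g\in\mathbb N$ there is $C_g\ge1$ with the following property. Let $u\in[-1,1]^D$ and $\lambda\ge C_gD\varepsilon$. There is a random pair $(U,V)\in\{0,\pm1\}\times\mathbb R^D$, with $O_g(D^g)$ possible values, such that:*

1. *$\Pr(U\ne0)=1/2$, $\|V\|_\infty\le\lambda$ and $\|V\|_2^2\le g\lambda^2$.*
2. *For each $l$, $|V_l-\varepsilon Uu_l|\le\lambda$ and $\Pr(V_l\ne\varepsilon Uu_l)\le C_gD\varepsilon^2/\lambda^2$.*
3. *The moments of $V$ of total degree at most $g$ do not depend on $u$.*

**Definition (Coded family).** Give each word in $\Omega(r,H)$ one *reference atom* of each integer height $j\in[-H,H]$. Give it also one *coded atom*, with some integer height in this range. An atom of height $j$ has $f=c_f\varepsilon^\beta(-1)^j$.

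Each atom has a feature $z\in\mathbb R^D$, and each region has a key $u\in[-1,1]^D$. For parameters $Z,\Gamma\ge1$, we require in every region that
$$
\|z\|_1\le Z,\qquad |\langle u,z\rangle-j|\le r/\varepsilon,\qquad \Big\|\sum_{\text{atoms in the region}}zz^\top\Big\|_{\rm op}\le\Gamma.
$$

**Lemma 7 (Hiding the keys).** *There is $c_3=c_3(d,k)\in(0,1)$ for which the following holds. Fix $\delta>0$. Suppose that $r\le c_3\varepsilon$, that $n\varepsilon^2\ge c_1$, that each atom has mass at most $t/m$, and that $m,n,D,1/r$ are polynomially bounded in $1/\varepsilon$. Suppose also that*
$$nt\,\Gamma\,(Z^2D\varepsilon^2/r)^{k+2}\le\varepsilon^\delta. \tag{5}$$
*Then one can assign random densities to the atoms so that, as $\varepsilon\to0$:*

*(a) Assumptions 1 and 2 hold with probability $1-o(1)$.*

*(b) Conditionally on the query atom being coded, the data and the query's sign can be simulated within total variation $o(1)$, in time polynomial in $1/\varepsilon$. The simulator receives the features and signs, but not the keys. The bags it produces do not depend on the signs.*

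#### 5.2.2 Proof of the Lower Bound in Theorem 1

If $\varepsilon_*$ is bounded below, then $m$ or $n$ is bounded, and Lemma 5 gives $\mathcal R\gtrsim1$. We may therefore assume that $\varepsilon_*$ is small.

**Step 1: Parameters.** Set $\varepsilon=\varepsilon_*^{1+\delta}$ and $\delta'=\delta/(1+\delta)$. By monotonicity, some $\Phi_i(\varepsilon)$ is at most $\varepsilon/\varepsilon_*=\varepsilon^{\delta'}$. If Lemma 5 applies, we are done. Otherwise
$$J>c_1,\qquad n\varepsilon^2>c_1,\qquad \Phi_4\le\varepsilon^{\delta'}.$$
These inequalities make $n$, $J$ and $m$ polynomially bounded in $1/\varepsilon$.

For a small constant $c_4$, choose
$$r=c_4\,\varepsilon J^{-1/d}/H. \tag{6}$$
Then $r\le c_3\varepsilon$, and every atom has mass $O((Hr)^d)\le c_2t/m$.

**Step 2: The family.** Take $H=1$. Within a region, give each word two coordinates of its own, so that $D\asymp J$. The key equals $1$ in the first coordinate and an independent fair bit in the second.

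The reference atom of height $j$ has feature $j$ times the first basis vector. The coded atom has the second basis vector as its feature and the bit as its height. Thus $Z=1$ and $\Gamma=2$. The left side of (5) is $\asymp\Phi_4$, so Lemma 7 applies with exponent $\delta'/2$.

**Step 3: Guessing the sign.** In the simulation, the sign of a coded query satisfies the hypotheses of (G). Hence any estimator gets its sign wrong with probability at least $0.4$. By Lemma 7, this probability is at least $0.4-o(1)$ for some valid instance. The query is coded with probability $1/4$. Therefore $\mathcal R\gtrsim\varepsilon^\beta\ge\varepsilon_*^{\beta+\delta}$. ∎

#### 5.2.3 Proof of Theorem 2

**Step 1: Parameters.** Since $n=m^{\Theta(1)}$, we have $\varepsilon_\dagger=m^{-\Theta(1)}$. Fix a small $\delta_0>0$, and put $\varepsilon=\varepsilon_\dagger^{1+\delta_0}$ and $\delta'=\delta_0/(1+\delta_0)$. As above, either Lemma 5 gives the result, or
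$$J>c_1,\qquad n\varepsilon^2>c_1,\qquad \Phi_4^\dagger\le\varepsilon^{\delta'}.$$
Let $\kappa=\lceil\varepsilon^{-\delta_1}\rceil$, where $\delta_1>0$ is small compared with $\delta'$. Set $H=4\kappa^2$ and define $r$ by (6).

The ratio $\varepsilon/r$ is polynomial in $\kappa$. Assumption 3 therefore provides a modulus $q$ with $3\kappa/q\le r/\varepsilon$.

**Step 2: Encrypting the signs.** Take one LWE pair $(a_\omega,y_\omega)$ for each word, all with the same secret $\mathsf s$. Draw independent fair bits $\xi_\omega$ and put
$$v_\omega=y_\omega+\xi_\omega\lfloor q/2\rfloor\bmod q.$$
Represent residues by $0,\dots,q-1$. In every region use the key
$$u=(-\mathsf s,1)/\kappa\in[-1,1]^{\kappa+1}.$$
The reference atom of height $j$ has feature $(0,\kappa j)$. The coded atom has feature $z_\omega=(2\kappa/q)(a_\omega,v_\omega)$. Then
$$\langle u,z_\omega\rangle=\frac2q\big(v_\omega-\langle a_\omega,\mathsf s\rangle\big)$$
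is within $3\kappa/q$ of an integer congruent to $\xi_\omega$ modulo two. This integer has absolute value at most $2\kappa^2+3\le H$. We take it as the height.

We obtain a coded family with $D=\kappa+1$ and $Z=4\kappa^3$. A region contains $O(\kappa^{O(1)}J)$ atoms, so we may take $\Gamma\lesssim\kappa^{O(1)}J$. The left side of (5) is at most a constant times
$$\kappa^{O(1)}\,ntJ\,(\varepsilon J^{1/d})^{k+2}=\kappa^{O(1)}\Phi_4^\dagger.$$
The exponents of $\kappa$ depend only on $d$ and $k$. For small $\delta_1$, Lemma 7 applies with exponent $\delta'/2$.

**Step 3: The distinguisher.** Suppose a polynomial-time estimator has worst-case risk at most
$$\frac{c_f\varepsilon^\beta}{10(2H+2)}.$$
On every valid instance of the coded family, it finds the sign of a coded query with probability at least $0.9$.

Given challenge pairs, draw the bits $\xi_\omega$ and form the features. Neither the features nor the signs require the secret. Run the simulator of Lemma 7 and then the estimator. Accept if the estimator finds the query's sign.

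For LWE pairs, the acceptance probability is at least $0.9-o(1)$. For uniform pairs, the features are independent of the bits, so (G) bounds it by $0.6$.

The number of pairs and the running time are polynomial in $\kappa$. Real parameters can be hardwired to polynomial precision. If the assumed risk bound held for infinitely many $m$, this would contradict Assumption 3.

Thus the risk is $\gtrsim\varepsilon^{\beta+2\delta_1}$ for all large $m$. Taking $\delta_0$ and $\delta_1$ small enough proves the theorem. ∎

## 6 Conclusion

We determined the minimax exponent of distribution regression on doubling families at every noise level. In one regime, the samples leave the $L^1$ geometry ambiguous and the labels must resolve it. This is statistically possible, but under LWE it cannot be done efficiently at the optimal rate.

Our bounds leave subpolynomial factors undetermined, and our estimator uses the model parameters. Removing these limitations and finding the exact exponent for polynomial-time estimators remain open.

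## Appendix

## A Proofs of the Construction Lemmas

We use the matrix Bernstein inequality [17, Theorem 1.6]. Let $X_l$ be independent, centered $d_1\times d_2$ matrices of norm at most $b$. Put
$$v=\max\Big\{\Big\|\sum_l\mathbb EX_lX_l^\top\Big\|_{\rm op},\ \Big\|\sum_l\mathbb EX_l^\top X_l\Big\|_{\rm op}\Big\}.$$
Then
$$\Pr\Big\{\Big\|\sum_lX_l\Big\|_{\rm op}\ge y\Big\}\le(d_1+d_2)\exp\Big(-\frac{y^2/2}{v+by/3}\Big).$$
All our dimensions are polynomial in $1/\varepsilon$, so the norm is $\preccurlyeq\sqrt v+b$ with high probability. We also use that every density is bounded by $1+\sqrt k$.

### A.1 Proof of Lemma 1

For a test $g$, let $G$ be obtained by applying the relevant projection to each row. Then $\langle g,\theta\rangle=\sum_i\int G_ip_i$ and $\|G\|_F\le1$. Clip each $G_i$ to $[-\sqrt{n/K},\sqrt{n/K}]$, and estimate this sum by the corresponding sum of empirical means.

The bias is at most $\sqrt{K/n}\sum_i\int G_i^2p_i\lesssim\sqrt{K/n}$. The variance is $O(1/n)$, and each summand is bounded by $(nK)^{-1/2}$. By Bernstein's inequality, the error is at most $\Delta$ except with probability $2e^{-3K}$. A union bound covers all pairs.

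Call $c$ admissible if, for every $c'$, the estimate for $g_{cc'}$ is within $2\Delta$ of $\langle g_{cc'},V_c\rangle$. Select an admissible candidate with the largest set, or any candidate if none is admissible. On the preceding event, $c^*$ is admissible, which gives the first claim. Applying the common test of $\hat c$ and $c^*$ to both gives the second. ∎

### A.2 Proof of Lemma 2

Generate the $M$ spikes of row $i$ independently. Choose the cube $Q$ with probability $\int_Q|e_i|/(2r)$ and use the sign of $e_i$ there. With the remaining probability, choose zero. Then $\mathbb Ew=e$.

A nonzero spike has squared $L^2$ norm $4r^2h_1^{-k}/M^2$. The row variance in the matrix Bernstein inequality is therefore at most $4r^2h_1^{-k}/M$.

In the orthonormal basis of normalized cube indicators, the sum of the column second moments is diagonal. Its entry at $Q$ is
$$\sum_iM\cdot\frac{4r^2h_1^{-k}}{M^2}\cdot\frac{h_1^k|e_i(Q)|}{2r}\le\frac{2sra}{M}.$$
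Centering only decreases the second moments. Matrix Bernstein gives the stated bound with positive probability. ∎

### A.3 Proof of Lemma 3

Identify the range of $\Pi_2$ isometrically with $\mathbb R^S$, where $S=h_2^{-k}$. Since $s\ge m\varepsilon^d$ and $\Phi_2,\Phi_3\ge1$,
$$
\frac{\sqrt{sS}}n+\frac sn+\frac S{n^2}\lesssim s\varepsilon^2\le\tau. \tag{7}
$$
Represent a sample in cube $Q$ by the vector $y=\sqrt S\,\mathbf e_Q$. Its mean is $\Pi_2p_i$, and $\|\mathbb Eyy^\top\|_{\rm op}\lesssim1$.

Averaging $\Pi y$ over the two portions and subtracting $w$ gives matrices $Z+N$ and $Z+N'$, with independent centered errors. Let $\hat G$ be the symmetric part of $(Z+N)(Z+N')^\top$.

Write $\operatorname{col}(W)$ for the largest column norm of a matrix $W$. For fixed $W=W\Pi$, apply matrix Bernstein to the summands $\mathbf e_i(W(y-\mathbb Ey))^\top/n$. With high probability,
$$
\|NW^\top\|_{\rm op}\preccurlyeq\frac{\|W\|_F+\sqrt s\,\|W\|_{\rm op}}{\sqrt n}+\frac{\sqrt S\operatorname{col}(W)}n. \tag{8}
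$$
The same bound holds for $N'$. Taking $W=\Pi$, and then $W=\mathbf e_Q^\top\Pi$ for every $Q$, gives
$$\|N'\|_{\rm op}\preccurlyeq\sqrt{(S+s)/n},\qquad \operatorname{col}(N')\preccurlyeq\sqrt{s/n}+\sqrt S/n.$$
The rank of $N'$ is at most $\min\{s,S\}$, so $\|N'\|_F\preccurlyeq\sqrt{sS/n}$. Condition on $N'$ and take $W=N'$ in (8). By (7), $\|NN'^\top\|_{\rm op}\preccurlyeq\tau$.

Finally, let the rows of $W_0$ be an orthonormal basis of the row space of $Z$. Applying (8) to $W_0\Pi$ gives $\|(N+N')W_0^\top\|_{\rm op}^2\preccurlyeq\tau$. Now
$$
\big|u^\top\hat Gu-\|Z^\top u\|_2^2\big|\le\|Z^\top u\|_2\,\|(N+N')W_0^\top\|_{\rm op}\|u\|_2+\|NN'^\top\|_{\rm op}\|u\|_2^2.
$$
The inequality $ab\le(a^2+b^2)/2$ completes the proof. ∎

### A.4 Proof of Lemma 4

Put
$$\zeta=\frac{\rho}{21\Lambda},\qquad r=\zeta J^{-1/d},\qquad M=\lceil nJ\eta^2\rceil\le2nJ\eta^2.$$
Then $r\le\zeta$ and $r\lambda\le J\eta^2$. Every density in the support satisfies $\|p-\Pi_2p\|_1\le\zeta$.

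All nets of densities below cover the part of the support within $\rho$ of $c$. The estimator needs only upper bounds on their sizes. Let $J'$ be an integer upper bound for the size of an $r$-net, with $J\le J'\preccurlyeq J$. A test that would require normalizing a zero array is taken to be zero.

**Step 1: The coarse parts.** A candidate consists of a subset of $B$ and an array $\phi$ on it, with $O((\rho/\eta)^d)$ distinct rows. Each row is constant on the cubes of side $h_0$ and takes bounded values in $\eta\mathbb Z$. By (1), the logarithm of the number of candidates is
$$\preccurlyeq s+(\rho/\eta)^dh_0^{-k}\lesssim n\tau.$$
Rounding the projections of an $\eta$-net gives a candidate $(A,\phi^*)$ with $\|\phi_i^*-\Pi_0p_i\|_1\le2\eta$.

For two candidates, put $v_i=\|\phi_i-\phi_i'\|_1$ on their common indices and use the test
$$g_i=v_i\operatorname{sign}(\phi_i-\phi_i')/\|v\|_2.$$
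Then $\|g\|_F\le1$ and $\langle g,\phi-\phi'\rangle=\|v\|_2$. The discrepancy of $\phi^*$ on each of its tests is at most $2\eta\sqrt s=2\sqrt\tau$.

Lemma 1, with $\Delta\preccurlyeq\sqrt\tau$, returns $(A_1,\hat\phi)$ such that
$$
|B\setminus A_1|\le|B\setminus A|,\qquad \sum_{i\in A\cap A_1}\|\hat\phi_i-\Pi_0p_i\|_1^2\preccurlyeq\tau. \tag{9}
$$

**Step 2: Structure of the fine parts.** For $i\in A$, let $\bar p_i$ be a point of the $r$-net within $r$ of $p_i$. Write
$$\Pi p_i=\Pi\bar p_i+e_i+e_i',$$
where
$$e_i=(\Pi_1-\Pi_0)(p_i-\bar p_i),\qquad e_i'=(\Pi_2-\Pi_1)(p_i-\bar p_i).$$
Both residuals have $L^1$ norm at most $2r$. The Lipschitz assumption gives $\|e_i\|_\infty\lesssim h_0$ and $\|e_i'\|_\infty\lesssim\lambda$. In particular,
$$\|e'\|_F^2\lesssim sr\lambda\le J\tau. \tag{10}$$

If $h_1=h_0$, then $e=0$. Otherwise $h_1\ge\lambda$, and
$$
\frac{r^2h_1^{-k}}M\le\frac{J\eta^2}{n\lambda^{k+2}}=\frac{m\varepsilon^d\eta^2}{\Phi_4}\le\tau,\qquad
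\frac{srh_0}M\lesssim\frac{s\varepsilon^3}{\lambda}\le\tau.
$$
In either case, Lemma 2 gives an array $w^*$, with $M$ spikes in each row, such that
$$\|e-w^*\|_{\rm op}^2\preccurlyeq\tau. \tag{11}$$

**Step 3: Selecting the spikes.** A candidate now consists of a subset of $B$, a partition of it into at most $J'$ classes, and an array $w$ with $M$ spikes in each row. The logarithm of the number of candidates is $\preccurlyeq sM\lesssim nJ\tau$. The reference candidate is $A$, partitioned according to $\bar p_i$, with the array $w^*$.

For two candidates, work on their common index set $I$. Let $P$ be the orthogonal projection of $\mathbb R^I$ onto the vectors that sum to zero on every class of both partitions. Use as a test the best rank-$J'$ approximation of $P(w-w')$, normalized in Frobenius norm. Its inner product with $w-w'$ is the Euclidean norm of the $J'$ largest singular values of $P(w-w')$.

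Every test involving the reference candidate annihilates the array $(\Pi\bar p_i)$ and has nuclear norm at most $\sqrt{J'}$. By (10) and (11), the reference candidate has discrepancy $\preccurlyeq\sqrt{J\tau}$.

Lemma 1 returns a candidate with set $A_2$ and array $\hat w$, where $|A_2|\ge|A|$. On $I=A\cap A_2$, the $J'$-th singular value of $P(\hat w-w^*)$ is $\preccurlyeq\sqrt\tau$.

Put $Z_i=\Pi p_i-\hat w_i$ for $i\in A_2$. On $I$,
$$Z=(\mathrm{Id}-P)Z+Pe'+P(e-w^*)+P(w^*-\hat w).$$
The first term has rank at most $2J'$. By (10) and the preceding paragraph, the second and fourth terms are each within $\preccurlyeq\sqrt\tau$ of rank $J'$ in operator norm. The third is controlled by (11). Hence the $(4J'+1)$-th singular value of $Z$ on $I$ is $\preccurlyeq\sqrt\tau$.

**Step 4: A space for the linear statistics.** Apply Lemma 3 to $Z$. Enlarge $\tau'\preccurlyeq\tau$ so that it is at least the square of the singular value bound from Step 3.

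Choose a largest $A_3\subseteq A_2$ whose principal submatrix of $\hat G$ has at most $4J'$ eigenvalues above $3\tau'$. The set $I$ qualifies, so
$$|B\setminus A_3|\le|B\setminus I|\le2|B\setminus A|. \tag{12}$$
Let $\mathcal W\subseteq\mathbb R^{A_3}$ be spanned by the constant vector and the eigenvectors with eigenvalues above $3\tau'$. For $u\perp\mathcal W$, Lemma 3 gives $\|Z^\top u\|_2^2\le8\tau'\|u\|_2^2$.

It follows that, for every function $T$ with $|T|\le1$ and every density $p$, the vector
$$\big(\langle T,Z_i-\Pi p\rangle\big)_{i\in A_3} \tag{13}$$
is within $\sqrt{8\tau'}$ of $\mathcal W$. Its norm is $O(\sqrt s)$, because $\|\hat w_i\|_1\le2r$.

Take a $\sqrt\tau$-net $\mathcal N$ of a ball of radius $O(\sqrt s)$ in $\mathcal W$. Then $\log|\mathcal N|\preccurlyeq J$, and every vector (13) is within $\preccurlyeq\sqrt\tau$ of $\mathcal N$.

**Step 5: The list.** Let $D_0\lesssim\Lambda^d$ bound the size of a $\zeta$-net. A member of $\mathcal L(B)$ is specified by:

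- a set of active indices $a\in[D_0]$;
- a representative $i_a\in A_1$ for each active index;
- a vector $v^{ab}\in\mathcal N$ for each pair $a,b\in[D_0]$.

It sends $i\in A_1\cap A_3$ to the first active $a$ for which
$$\|\hat\phi_i-\hat\phi_{i_a}\|_1\le4\zeta,\qquad \max_b|v_i^{ab}|\le5\zeta. \tag{14}$$
All remaining bags go to index $1$. Counting these choices gives $\log|\mathcal L(B)|\preccurlyeq J$.

To find a good member, take a $\zeta$-net $c_1,\dots,c_{D_0}$. For $i\in A$, choose $a(i)$ with $\|p_i-c_{a(i)}\|_1\le\zeta$. Let $T_{ab}=\operatorname{sign}\Pi(c_a-c_b)$. Choose $v^{ab}$ to approximate (13) with $T=T_{ab}$ and $p=c_a$.

Call $i\in A\cap A_1\cap A_3$ *good* if $\|\hat\phi_i-\Pi_0p_i\|_1\le\zeta$ and every $v_i^{ab}$ has error at most $\zeta$. By (9), (12) and Markov's inequality, the number of bags that are not good is at most
$$4|B\setminus A|+E,\qquad E\preccurlyeq\tau/\zeta^2\preccurlyeq s\varepsilon/\rho.$$
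Declare $a$ active if some good bag has $a(i)=a$, and use such a bag as $i_a$.

For a good $i$ and all $a,b$, we have
$$\big|v_i^{ab}-\langle T_{ab},\Pi(c_{a(i)}-c_a)\rangle\big|\le\zeta+2r+2\zeta\le5\zeta. \tag{15}$$
Also $\|\hat\phi_i-\Pi_0c_{a(i)}\|_1\le2\zeta$. Therefore $a(i)$ satisfies (14).

Suppose a good $i$ is assigned to $a$, and write $b=a(i)$. The first condition in (14) gives $\|\Pi_0(c_a-c_b)\|_1\le8\zeta$. The second condition and (15) give $\|\Pi(c_a-c_b)\|_1\le10\zeta$. Adding the two discretization errors and the distance from $p_i$ to $c_b$, we obtain
$$\|p_i-c_a\|_1\le8\zeta+10\zeta+2\zeta+\zeta=\rho/\Lambda.\qquad∎$$

## B Proofs of the Lower-B Lemmas

Throughout, $c$ is a small constant depending only on $d$ and $k$. It makes the displayed densities 1-Lipschitz and bounded below by $1/2$.

### B.1 Proof of Lemma 5

**The case of $\Phi_1$.** Use the densities $1+cS_\omega$ for $\omega\in\Omega(\varepsilon,1)$, with independent uniform signs. They are $\gtrsim\varepsilon$ apart, have mass $\asymp\varepsilon^d$, and satisfy both assumptions. If $\Phi_1$ is small, (G) gives the claim.

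**The cases of $\Phi_2$ and $\Phi_3$.** Take $h\asymp\varepsilon$ and independent uniform signs $\xi_{\omega,Q}$. Define
$$
p_{\omega,\pm}=1+c\Big(S_\omega\pm\varepsilon\sum_Q\xi_{\omega,Q}b_Q\Big),\qquad f(p_{\omega,\pm})=\pm c_f\varepsilon^\beta.
$$
Each previous atom has been replaced by two atoms at distance $\asymp\varepsilon$, so the assumptions still hold.

Reveal every training atom and the word $\omega$ of the query. The labels, and the bags with other words, then carry no further information about the query's sign. With probability at least $0.99$, only $O(m\varepsilon^d)$ training bags have word $\omega$.

Give the learner Poisson processes of intensities $Np_{\omega,+}$ and $Np_{\omega,-}$, where $N=Cnm\varepsilon^d$. Replace the query bag by a process whose intensity is $Cn$ times its density. For large $C$, the relevant bags can be simulated from these processes except with probability $0.05$. Under either query sign, the observations in different cubes are independent.

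Fix a cube $Q$. Write the training laws under $\xi_{\omega,Q}=\pm1$ as $(1\pm a)\bar P$. Write the two possible query laws as $(1\pm a')\bar P'$. The squared Hellinger distance between Poisson processes with intensities $\mu,\mu'$ is at most $\int(\sqrt\mu-\sqrt{\mu'})^2$. Therefore
$$
\mathbb E_{\bar P}a^2\lesssim\min\{1,N\varepsilon^{k+2}\},\qquad \mathbb E_{\bar P'}a'^2\lesssim n\varepsilon^{k+2}.
$$
After averaging over $\xi_{\omega,Q}$, the joint laws under the two query signs are $(1\pm aa')\,\bar P\otimes\bar P'$. Their squared Hellinger distance is at most $2\,\mathbb Ea^2\,\mathbb Ea'^2$.

Summing over the $O(\varepsilon^{-k})$ cubes gives $O(\min\{\Phi_2,\Phi_3\})$. When this is small, every estimator gets the sign wrong with constant probability. ∎

### B.2 Proof of Lemma 6

By inverting a Vandermonde matrix, choose signed measures $\nu_1,\dots,\nu_g$ on $g+1$ fixed rational points of $[-1,1]$ such that
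$$\int y^i\,d\nu_j(y)=1\{i=j\}\qquad(0\le i\le g).$$
Let $\nu_0$ be the point mass at zero, and put $\nu_\alpha=\bigotimes_{l=1}^D\nu_{\alpha_l}$. For multi-indices of degree at most $g$, the $\alpha'$-th moment of $\nu_\alpha$ is $1\{\alpha'=\alpha\}$.

Put mass $1/4$ on each of $(U,V)=(1,\varepsilon u)$ and $(-1,-\varepsilon u)$. On $U=0$, give $V/\lambda$ the nonnegative measure
$$
\frac12\sum_{\substack{2\le|\alpha|\le g\\ |\alpha|\ \text{even}}}(\varepsilon/\lambda)^{|\alpha|}\big(|\nu_\alpha|-u^\alpha\nu_\alpha\big).
$$
Its mass does not depend on $u$ and is $O_g\big(\sum_{i=2}^g(D\varepsilon/\lambda)^i\big)$. This is at most $1/2$ for large $C_g$. Put the remaining mass at $(0,0)$.

The terms containing $u^\alpha$ cancel the even moments contributed by $\pm\varepsilon u$. The odd contributions of those two points vanish. This proves part 3.

Each point in the correction has at most $g$ nonzero coordinates, which gives the norm bounds. Finally, $V_l\ne\varepsilon Uu_l$ requires a correction term with $\alpha_l>0$. There are at most $D^{i-1}$ such multi-indices of degree $i$. Their total mass is $O_g(D\varepsilon^2/\lambda^2)$. ∎

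### B.3 Proof of Lemma 7

Fix $g$ large in terms of $d$, $k$ and $\delta$. Put $\lambda=C_gZD\varepsilon^2/r$, which is at least $C_gD\varepsilon$. By (5), $Z\lambda\to0$. Choose the cube side $h\in[Z\lambda,2Z\lambda]$. Then
$$nt\,\Gamma h^{k+2}\lesssim\varepsilon^\delta. \tag{16}$$

Independently for each region and cube, draw $(U^Q,V^Q)$ from Lemma 6 using that region's key. Give an atom with word $\omega$ and feature $z$ the density
$$p=1+c\Big(S_\omega+\sum_Q\langle z,V^Q\rangle b_Q\Big). \tag{17}$$
Since $|\langle z,V^Q\rangle|\le h$, this is a 1-Lipschitz density.

**Step 1: Distances.** We claim that, with probability $1-o(1)$, the following hold in every region:

- At least a quarter of the $U^Q$ are nonzero.
- For each $l$, the fraction of cubes with $V_l^Q\ne\varepsilon U^Qu_l$ is at most $2C_gD\varepsilon^2/\lambda^2$.

There are $\asymp h^{-k}$ cubes, which is polynomially large by (16). Moreover,
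$$h^{-k}D\varepsilon^2/\lambda^2\ge\varepsilon^2/h^{k+2}\gtrsim n\varepsilon^{2-\delta}\gtrsim\varepsilon^{-\delta}.$$
Chernoff's inequality and a union bound prove the claim.

On this event, an atom of height $j$ satisfies
$$
\operatorname{avg}_Q\big|\langle z,V^Q\rangle-\varepsilon jU^Q\big|\le\frac{2C_gZD\varepsilon^2}{\lambda}+r=3r.
$$
Distinct words are $\gtrsim r$ apart on the left half of the cube. Words in distinct regions are $\gtrsim H\varepsilon$ apart there, while every perturbation on the right half has norm $O(H\varepsilon)$. Thus, for small $c_3$,
$$
\|p-p'\|_1\asymp\|S_\omega-S_{\omega'}\|_1+\varepsilon|j-j'| \tag{18}
$$
whenever $(\omega,j)\ne(\omega',j')$. Two atoms with the same word and height are $O(r)$ apart. All these constants depend only on $d$ and $k$.

**Step 2: The assumptions.** Every pair $(\omega,j)$ carries one or two atoms. By (18), the number of atoms within distance $R\le2$ of any atom is, up to constants,
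$$
\begin{cases}
1,&R\le r,\\
(R/r)^d,&r\le R\le\varepsilon,\\
(\varepsilon/r)^d\,(R/\varepsilon),&\varepsilon\le R\le H\varepsilon,\\
(\varepsilon/r)^dH\,(R/(H\varepsilon))^d,&H\varepsilon\le R\le2.
\end{cases}
$$
This function is continuous and grows with exponent at most $d$, because $d\ge1$. Larger balls contain every atom. Assumption 1 follows.

Atoms with different signs have different heights, so they are $\gtrsim\varepsilon$ apart. Assumption 2 follows for small $c_f$. This proves (a).

**Step 3: Simulation.** The simulator uses (17), but draws every $V^Q$ from Lemma 6 with $u=0$. It draws the atoms and their bags, and generates labels from the given signs.

Each law from Lemma 6 has polynomially many support points, and the densities are piecewise polynomial with polynomially many pieces. The simulation therefore takes polynomial time, to any polynomial number of bits.

To compare the real and simulated laws, use the same sequence of atoms and the same labels in both. With probability $1-o(1)$, every atom occurs $O(t\log(1/\varepsilon))$ times. The bags can then be extracted, with probability $1-o(1)$, from independent Poisson processes of intensity $Np$, one for each atom, where $N=Cnt\log(1/\varepsilon)$.

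The processes on the left half of the cube have the same law in both experiments. On the right half, they are independent across regions and cubes. Fix one region and one cube $Q$. Let $\mathsf L_V$ be the likelihood ratio of its processes given $V^Q=V$, relative to constant intensity $N$. The exponential formula for Poisson processes gives
$$
\mathbb E\,\mathsf L_V\mathsf L_{V'}=\exp(V^\top\Sigma V'),\qquad \Sigma=c^2N\|b_Q\|_2^2\sum_{\text{atoms in the region}}zz^\top.
$$
By (16), for small $\varepsilon$,
$$|V^\top\Sigma V'|\le gN\Gamma h^k\lambda^2\le\varepsilon^{\delta/2}.$$

Let $\mu_u$ denote the law of $V$ with key $u$. Expand the exponential and integrate against $(\mu_u-\mu_0)^{\otimes2}$. The terms of degree at most $g$ vanish by Lemma 6. Therefore
$$
\mathbb E\Big(\int\mathsf L_V\,d(\mu_u-\mu_0)(V)\Big)^2\le4\sum_{i>g}\frac{\varepsilon^{i\delta/2}}{i!}\lesssim\varepsilon^{(g+1)\delta/2}.
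$$
By Cauchy–Schwarz, the total variation distance for this region and cube is $O(\varepsilon^{(g+1)\delta/4})$.

Since $h\ge\varepsilon$, there are $O(\varepsilon^{-d-k})$ pairs of a region and a cube. Choosing $(g+1)\delta/4>d+k$ makes the total distance $o(1)$. This proves (b). ∎
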